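# The optimal error bound for difference functions with a nonpositive fourth derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f=g-h$ be a $C^4$ function on $\mathbb R^n$ whose fourth derivative is a nonpositive quartic form at every point of a polyhedron $\Omega$, and let $S=\{x\in\Omega\mid f(x)\le 0\}$. We prove that on $\Omega$, near each point of $S$, the residual $[f(x)]_+$ dominates a positive multiple of $d(x,S)^5/\log(1/d(x,S))$. No analyticity, definability or constraint qualification is assumed. For this class of functions the exponent $5$ cannot be lowered in any dimension $n\ge2$. For $n\ge7$ the whole bound, including the logarithm, is optimal. In contrast, the same sign condition on a derivative of even order six or more does not imply any Hölder error bound, even in the plane.

**MSC:** 49J52; 90C26; 90C31

**Keywords:** Error bound; Difference function; Higher-order convexity; Łojasiewicz inequality

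## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a convex polyhedron, possibly the whole space, and let $f=g-h$ be the difference of two real functions. Put
$$S=\{x\in\Omega\mid f(x)\le0\}$$
and fix $\bar x\in S$. By a *gauge* we mean a nondecreasing function $\varphi:[0,1)\to[0,\infty)$ with $\varphi(0)=0$. The function $f$ has a *local error bound with gauge $\varphi$* at $\bar x$ if there are $\tau>0$ and $\delta\in(0,1)$ such that
$$\tau\,\varphi\big(d(x,S)\big)\le[f(x)]_+,\qquad\forall x\in\Omega\cap B(\bar x,\delta).\tag{1.1}$$
Here $d(x,S)$ is the distance from $x$ to $S$, and $[a]_+=\max\{a,0\}$. When $\varphi(r)=r^\lambda$, the bound is said to have *order* $\lambda$.

Inequalities of this kind go back to Hoffman [1] and underlie exact penalization and convergence analysis [2]. One way to obtain them is through algebraic or analytic structure. Analytic systems have error bounds of some order [3, 4], and explicit orders are known for polynomial systems. These grow at least exponentially with $n$ in the general estimates [5, 6], with improvements for convex systems [7].

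A second way is through derivatives. Second-order criteria appear in [8, 9]. For difference functions, Huang and Xia [10] obtained higher-order error bounds from a descent condition. They also gave a criterion in which the $m$th derivative is positive on the limiting normal cone of $S$ and the lower derivatives have prescribed signs at projections onto $S$. To verify their conditions one needs information about $S$ itself.

We ask when the sign of a single higher derivative suffices, with no information about $S$ or about the lower derivatives. Consider the condition
$$f^{(m)}(x)(v^m)\le0\qquad\text{for all $x$ near $\bar x$ and all }v\in\mathbb R^n.\tag{1.2}$$
For $m=2$ this is concavity, and a concave inequality on a polytope has an error bound of order one; see Le Thi, Pham Dinh and Ngai [11]. For odd $m$ it forces $f$ to be a polynomial, and the case $m=3$ is the order-two bound of Luo and Sturm [12]. For even $m\ge4$ the class contains nonanalytic functions for which the Łojasiewicz gradient inequality fails. To our knowledge, it was not known whether (1.2) then implies a Hölder error bound.

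We answer this question for all even $m\ge4$. Define the gauge
$$\Phi(r)=\frac{r^5}{\log(1/r)}\quad(0<r<1),\qquad\Phi(0)=0.$$
For $m=4$, every $C^4$ function satisfying (1.2) has a local error bound with gauge $\Phi$ on every polyhedron (Theorem 3.1). If $n\ge7$, a gauge works for all these functions if and only if it is $O(\Phi)$ at zero (Corollary 3.2). In these dimensions, therefore, every order greater than five is valid and order five is not. For even $m\ge6$ no Hölder error bound need hold (Example 3.2).

The case $m=4$ includes $g-h$ whenever $g$ is a polynomial of degree at most three and $h^{(4)}\ge0$. Such functions $h$ are convex of higher order along lines, in the sense of Popoviciu [13]. They include convex quartic polynomials, positive sums of exponentials of linear functions, and, on their open domains, $\sum x_i\log x_i$ and $-\log\det$. They also include all finite sums $\sum\psi_j(\langle a_j,x\rangle)$ in which the $\psi_j^{(4)}$ are arbitrary nonnegative continuous functions.

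Our proof begins with a quadratic perturbation in the manner of Borwein and Preiss [14], which produces an approximate second-order critical point of $f$. The sign condition transfers this property to the cubic Taylor polynomial of $f$, at the cost of a logarithm. The main step is then a rigidity lemma for cubic forms. Its closest antecedent known to us is the theorem of Ahmadi and Zhang [15] that the exact second-order points of a cubic form a convex set.

Section 2 contains notation and three auxiliary lemmas. Section 3 proves the error bound and its optimality, and ends with two examples.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $B(a,r)$ and $\bar B(a,r)$ for open and closed balls. Derivatives are symmetric multilinear forms, and exponents denote repeated arguments, as in $P(x^3,v)=P(x,x,x,v)$. The notation $f^{(4)}(x)\le0$ means that $f^{(4)}(x)(v^4)\le0$ for all $v\in\mathbb R^n$.

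We suppress the index of sequences. For nonnegative sequences, $a\lesssim b$ means $a=O(b)$ and $a\ll b$ means $a=o(b)$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Estimates containing a free vector are uniform in that vector.

Let $(e_i)_{i\in I}$ be a fixed orthonormal family indexed by a finite ordered set. A sequence $x=\sum_{i\in I}x_ie_i$ is *graded* if all $x_i>0$ and $x_j\ll x_i$ whenever $i<j$. For $J\subset I$ we put $x_J=\sum_{i\in J}x_ie_i$ and denote by $\mathbb R^J$ the span of $(e_i)_{i\in J}$. The following decomposition is standard; compare the version for unbounded sequences in [16].

**Lemma 2.1** *Let $x\to0$ be a sequence of nonzero points of $\Omega\cap V$, where $V$ is a linear subspace. A subsequence is graded with respect to some orthonormal $e_1,\dots,e_d\in V$. Along it, $x_J\in\Omega$ eventually, for every initial segment $J$ of $\{1,\dots,d\}$, including the empty one.*

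*Proof* Pass to a subsequence with $x/|x|\to e_1$, and put $x_1=\langle x,e_1\rangle$. The remainder $x-x_1e_1$ is $o(x_1)$ and lies in $V\cap e_1^\perp$. If it vanishes along a subsequence, stop. Otherwise repeat the construction with the remainder.

Let $\langle a,\cdot\rangle\le\beta$ be an inequality defining $\Omega$. Since $0\in\Omega$, we have $\beta\ge0$. If $\beta>0$, then $x_J$ eventually satisfies it. If $\beta=0$, the first nonzero number $\langle a,e_i\rangle$, if there is one, is negative. Hence $\langle a,x_J\rangle\le0$ eventually. $\square$

The next lemma is an algebraic relative of Glaeser's inequality for nonnegative functions [17].

**Lemma 2.2** *Let $M>0$, and let $P$ be a symmetric four-linear form with $0\le P(v^4)\le M|v|^4$ for all $v$. Given $x$ and $v$, put*
$$p=P(x^4),\qquad q=P(x^2,v^2)+\sqrt{Mp}\,|v|^2.$$
*Then $q\ge0$ and $|P(x^3,v)|\le6\sqrt{pq}$.*

*Proof* The polynomial $s\mapsto P((x+sv)^4)$ is nonnegative. This gives the result at once if $p=0$ or $v=0$, so assume otherwise. Its odd part $D(s)$ is dominated by its even part, so
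$$|D(s)|\le A(s):=p+6P(x^2,v^2)s^2+M|v|^4s^4.$$
From $A\ge0$ we get $P(x^2,v^2)\ge-\frac13\sqrt{Mp}\,|v|^2$, and hence $q\ge\frac23\sqrt{Mp}\,|v|^2>0$. For $s>0$,
$$24s|P(x^3,v)|=|8D(s)-D(2s)|\le9p+72qs^2+24M|v|^4s^4.$$
At $s=\sqrt{p/q}$ the right side is at most $135p$, which proves the lemma. $\square$

The rest of this section is needed only for optimality. Let $\mathcal A(\delta)$ be the set of $k\in C^\infty(\mathbb R^n)$ whose derivatives of orders $0,1,2,3$ vanish at the origin and which satisfy
$$0\le k^{(4)}(x)(v^4)\le\delta|v|^4,\qquad\forall x,v\in\mathbb R^n.$$
Write points of $\mathbb R^{1+n}$ as $X=(x_0,x)$. Let $\mathcal H$ be the set of smooth functions $H$ on $\mathbb R^{1+n}\setminus\{0\}$ that are positively homogeneous of degree three and satisfy $H^{(4)}\ge0$.

For any smooth function $H$ with this homogeneity, $H^{(4)}(X)=O(1/|X|)$. Moreover, Euler's identity for $H'''$ gives $H^{(4)}(X)(X,\cdot,\cdot,\cdot)=0$. Thus $H^{(4)}(X)(Y^4)$ depends only on $Y$ modulo $\mathbb RX$.

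Choose a nonnegative $\omega\in C_c^\infty(\mathbb R^{1+n})$ that is positive exactly on
$$\{(\xi_0,\xi')\mid 1<-\xi_0<2,\ |\xi'|<-\xi_0\}$$
and is radial in $\xi'$. Put
$$\Gamma(X)=\int[\langle\xi,X\rangle]_+^3\,\omega(\xi)\,d\xi.$$
Near any nonzero point, a linear change of variables moves the dependence on $X$ into $\omega$ and a Jacobian. So $\Gamma$ is smooth away from zero. Differentiating gives
$$\Gamma^{(4)}(X)(Y^4)=\frac6{|X|}\int_{X^\perp}\langle\xi,Y\rangle^4\omega(\xi)\,d\xi.$$
Hence $\Gamma\in\mathcal H$. It is radial in $x$ and vanishes when $|x|\le x_0$. If $|x|>|x_0|$, then $X^\perp$ meets $\{\omega>0\}$, and so
$$\Gamma^{(4)}(X)(Y^4)>0\qquad\text{for }|x|>|x_0|,\ Y\notin\mathbb RX.\tag{2.1}$$
Fix also $\chi\in C^\infty(\mathbb R^n)$ with $\chi=1$ for $|x|\le3$ and $\chi=0$ for $|x|\ge4$.

**Lemma 2.3** *There are constants $C_0,C_1$, depending only on $n$, with the following properties.*

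(a) *Let $P$ be a nonnegative homogeneous quartic polynomial, let $|P|=\max_{|x|=1}P(x)$, and let $u$ denote the first coordinate of $x$. There is $H_P\in\mathcal H$ such that*
$$H_P(x_0,x)=\frac{P(x)}{x_0+u}\qquad\text{when }|x|<2(x_0+u),$$
*and $\sigma H_P(\sigma,\cdot)\in\mathcal A(C_1|P|)$ for every $\sigma>0$.*

(b) *If $k\in\mathcal A(\delta)$ and $\sigma>0$, then*
$$k^\sigma(x)=\big(1-\chi(x/\sigma)\big)k(x)+C_0\delta\sigma\,\Gamma(\sigma,x)$$
*belongs to $\mathcal A(C_1\delta)$ and vanishes for $|x|\le\sigma$. As $\sigma\to0$, $k^\sigma\to k$ locally uniformly.*

*Proof* (a) Use the coordinates $(\ell,x)$, where $\ell=x_0+u$. On $\{\ell>0\}$ it suffices to test fourth derivatives in directions $(0,v)$. For $P(x)/\ell$ this derivative is $24P(v)/\ell\ge0$. Set
$$H_P=\chi(x/\ell)\frac{P(x)}\ell+C|P|\,\Gamma(2\ell,x),$$
extending the first term by zero to $\ell\le0$. Its fourth derivative can fail to be nonnegative only where $3\ell\le|x|\le4\ell$. On the compact section $\ell=1$ of this region, (2.1) shows that a large $C$, independent of $P$, makes the sum have a nonnegative fourth derivative. So $H_P\in\mathcal H$. The stated formula holds by construction. The last assertion follows from this formula near $x=0$ and from $H_P^{(4)}(X)=O(|P|/|X|)$.

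(b) On $3\sigma\le|x|\le4\sigma$ we have $k^{(j)}=O(\delta\sigma^{4-j})$ for $j\le4$. So the first term has fourth derivative $O(\delta)$ there. The fourth derivative of $\sigma\Gamma(\sigma,x)=\sigma^4\Gamma(1,x/\sigma)$ is nonnegative and bounded on $\mathbb R^n$. By (2.1) it is positive definite on this annulus, with bounds independent of $\sigma$. This determines $C_0$ and $C_1$. The other assertions are immediate. $\square$

## 3 Main results

We begin with the rigidity lemma. It shows that, near a suitable approximate second-order point, a cubic form vanishes on a whole linear subspace.

**Lemma 3.1** *Let $T$ be a fixed symmetric trilinear form on $\mathbb R^I$, let $x=\sum_{i\in I}x_ie_i$ be a graded sequence, and let $t,\eta$ be positive sequences. Let $K\subset I$ be such that $x_i\gtrsim t$ for $i\in K$ and $x_i\ll t$ for $i\notin K$. Put $\|v\|^2=T(x,v,v)+2\eta|v|^2$, and suppose that*

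(i) $\eta|x|\ll t^2$;

(ii) $T(x,v,v)\ge-\eta|v|^2$ *for all $v$;*

(iii) $|T(x,x,v)|\lesssim t^{3/2}\|v\|$ *for all $v$;*

(iv) $|T(x,x,x)|\lesssim t^3$;

(v) $|T(x,x,e_i)|\ll t^2$ *for all $i\in K$.*

*Then the restriction of $T$ to $\mathbb R^K$ is zero.*

*Proof* We may pass to subsequences freely. Write $T_{ijk}=T(e_i,e_j,e_k)$. By (ii), $\|\cdot\|$ is a Euclidean norm with $\eta|v|^2\le\|v\|^2$ and $|T(x,v,v)|\le\|v\|^2$. Hence $|T(x,v,w)|\le\|v\|\|w\|$.

Since $x$ is graded, the first nonzero term dominates the sum $T(x,e_i,e_j)=\sum_kT_{ijk}x_k$. Therefore
$$T_{ijk}\ne0\ \Longrightarrow\ x_k\lesssim\|e_i\|\|e_j\|.\tag{3.1}$$
Similarly, if $m$ is the first element of $J\subset I$, then
$$T_{mmk}\ne0\ \Longrightarrow\ |T(x_J,x_J,e_k)|\asymp|x_J|^2.\tag{3.2}$$
We shall also use the identity
$$T(c,c,v)=T(b,b,v)+2T(a,c,v)-T(a,a,v)\qquad(a=b+c).\tag{3.3}$$

We use induction on $|I|$, the case $I=\emptyset$ being trivial. If $|x|\lesssim t$, then $K$ contains at most the first index $m$. If it does, (3.2) and (v) give $T_{mmm}=0$. So assume $R:=|x|\gg t$, and put
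$$E=t^3,\qquad\rho=(ER)^{1/4}.$$
By (i),
$$\eta\ll t\ll\rho\ll R,\qquad\eta\rho^2\ll E,\qquad\|v\|^2\lesssim R|v|^2.\tag{3.4}$$
We may assume that every ratio $x_i/\rho$ has a limit in $[0,\infty]$.

*Step 1: the large coordinates.* Let $L$ be the longest initial segment of $I$ whose elements satisfy both $x_i\gg\rho$ and $T(e_i,e_i,\cdot)=0$. Then $L\subset K$, and $\|e_i\|^2=2\eta$ for $i\in L$. If $i\in L$ and $T_{ijk}\ne0$, then (3.1) gives $x_j\lesssim\sqrt{\eta R}\ll t$. Thus
$$T(e_i,e_j,\cdot)=0\qquad(i\in L,\ j\in K).\tag{3.5}$$
Put $y=x-x_L$. By (3.3) and (3.5),
$$T(y,y,v)=2T(x,y,v)-T(x,x,v).$$
Taking $v=x$ and using (iii) and (iv), we get $\|y\|^2\lesssim\sqrt E\|y\|+E+\eta|y|^2$. Consequently
$$\|y\|\lesssim\sqrt E+\sqrt\eta\,|y|,\qquad|T(y,y,v)|\lesssim(\sqrt E+\sqrt\eta\,|y|)\|v\|.$$

Suppose that $|y|\gg\rho$. By the maximality of $L$, the first index $m\notin L$ has $T_{mmk}\ne0$ for some $k$. Then (3.2) gives
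$$|y|^2\lesssim(\sqrt E+\sqrt\eta\,|y|)\sqrt R=\rho^2+\sqrt{\eta R}\,|y|\ll|y|^2,$$
which is impossible. Hence $|y|\lesssim\rho\ll R$, so $L\ne\emptyset$. By (3.4),
$$\|y\|\lesssim\sqrt E,\qquad|T(y,y,v)|\lesssim\sqrt E\|v\|.\tag{3.6}$$

*Step 2: the coordinates coupled to $L$.* Let
$$J_1=\{i\notin L\mid T_{iik}\ne0\text{ for some }k\in L\},\qquad J_2=I\setminus(L\cup J_1).$$
Write $b=x_{J_1}$ and $z=x_{J_2}$, so that $y=b+z$. For $i\in J_2$ we have $\|e_i\|^2=T(y,e_i,e_i)+2\eta\lesssim\rho$. Since $x_k\gg\rho$ for $k\in L$, (3.1) yields
$$T_{ijk}=0\qquad(i,j\in J_2,\ k\in L).\tag{3.7}$$

Apply (3.3) to $x=(x_L+b)+z$. By (3.5) and (3.7),
$$T(b,b,e_k)=T(x,x,e_k)-2T(x,z,e_k)\qquad(k\in L).$$
If $J_1\ne\emptyset$, apply (3.2) to its first element, with a suitable $k\in L$. In all cases we obtain
$$|b|^2\lesssim\sqrt\eta\,(\sqrt E+\|z\|).\tag{3.8}$$

Next, (3.7) and (3.3) give
$$T(x,z,z)=T(y,z,z)=T(b,b,y)+2T(y,y,z)-T(y,y,y).$$
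Using (3.4), (3.6) and (3.8), we find
$$\|z\|^2\lesssim\rho|b|^2+\sqrt E\|z\|+E\lesssim\sqrt E\|z\|+E.$$
Therefore
$$\|z\|\lesssim\sqrt E,\qquad|b|\lesssim(\eta E)^{1/4}\ll t.\tag{3.9}$$
In particular, $K\subset L\cup J_2$. By (3.5), it remains to show that $T$ vanishes on $\mathbb R^{K\cap J_2}$.

*Step 3: induction.* We verify (i)–(v) for the sequence $z$ in $\mathbb R^{J_2}$, with the same $t$ and with $\eta'=C(\eta E)^{1/4}$ for a large constant $C$. Note that $\eta\ll\eta'$. Condition (i) holds because
$$\eta'\rho\asymp E^{1/2}(\eta R)^{1/4}\ll t^2.\tag{3.10}$$

Let $v\in\mathbb R^{J_2}$. By (3.7), $T(z,v,v)=T(x,v,v)-T(b,v,v)$. For large $C$, this and (3.9) give (ii), and also show that the new norm of $v$ is at least $\|v\|$. By (3.3) and (3.7),
$$T(z,z,v)=T(b,b,v)+2T(x,z,v)-T(y,y,v).$$
Each term on the right is $O(\sqrt E\|v\|)$, by (3.6), (3.9) and $\sqrt\eta\,|v|\le\|v\|$. This proves (iii). Taking $v=z$ and using (3.9) proves (iv).

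Finally, for $i\in K\cap J_2$, (3.5) gives
$$T(x,x,e_i)=T(y,y,e_i)=T(z,z,e_i)+O(\rho|b|).$$
Hence (v) follows from (3.9) and (3.10). Since $|J_2|<|I|$, the induction hypothesis applies. $\square$

We can now prove the error bound.

**Theorem 3.1** *Let $\Omega\subset\mathbb R^n$ be a convex polyhedron, and let $f=g-h$ be of class $C^4$ near $\bar x\in S$. Suppose that $f^{(4)}(x)\le0$ for all $x\in\Omega$ near $\bar x$. Then there are $\tau>0$ and $\delta\in(0,1)$ such that*
$$\tau\,\Phi\big(d(x,S)\big)\le[g(x)-h(x)]_+,\qquad\forall x\in\Omega\cap B(\bar x,\delta).$$
*In particular, $f$ has a local error bound of every order $\lambda>5$ at $\bar x$.*

*Proof* Take $\bar x=0$. If the assertion fails, there is a sequence $a\to0$ in $\Omega$ with
$$r:=d(a,S)>0,\qquad0<\varepsilon:=f(a)\ll\frac{r^5}{\log(1/r)}.\tag{3.11}$$
Then $r\to0$ and $f(0)=0$.

*Step 1: an approximate second-order point.* Let $x$ minimize $f+8\varepsilon r^{-2}|\cdot-a|^2$ on $\Omega\cap\bar B(a,r/2)$. Since $f>0$ on this set,
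$$0<f(x)\le\varepsilon,\qquad|x-a|<r/2,\qquad d(x,S)\ge r/2.$$
Along a subsequence, $x$ lies in the relative interior of one face of $\Omega$. This face contains $0$, so its affine hull is a linear subspace $V$. From now on, all functions and derivatives are restricted to $V$. The optimality conditions give
$$|f'(x)|\le8\varepsilon/r,\qquad f''(x)(v^2)\ge-16\varepsilon r^{-2}|v|^2.\tag{3.12}$$
Passing to the limit, we see that $f'(0)=0$ and that $f''(0)$ is positive semidefinite.

*Step 2: passage to the Taylor polynomial.* Let $c$ be the Taylor polynomial of $f$ of degree three at $0$, and let $k=c-f$. For $s\in[0,1]$ put $P_s=-f^{(4)}(sx)$ and $p(s)=P_s(x^4)$. Since $sx\in\Omega$, we have $0\le P_s(v^4)\le M|v|^4$ for a fixed $M>0$. Taylor's formula gives
$$k(x)=\frac16\int_0^1(1-s)^3p(s)\,ds,\qquad k'(x)v=\frac12\int_0^1(1-s)^2P_s(x^3,v)\,ds,$$
$$k''(x)(v^2)=\int_0^1(1-s)P_s(x^2,v^2)\,ds.$$
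The first formula, applied at any point of $\Omega\cap V$ near $0$, shows that $f\le c$ there.

Since $3c(x)-c'(x)x=\frac12f''(0)(x^2)\ge0$, we have
$$\frac12\int_0^1s(1-s)^2p(s)\,ds=k'(x)x-3k(x)\le3f(x)-f'(x)x\lesssim\frac\varepsilon r.$$
Split the next integral at $r^3$ and apply the Cauchy–Schwarz inequality on $[r^3,1]$. By (3.11),
$$\gamma:=\int_0^1(1-s)\sqrt{p(s)}\,ds\lesssim r^3+\Big(\frac\varepsilon r\int_{r^3}^1\frac{ds}s\Big)^{1/2}\ll r^2.\tag{3.13}$$

By Lemma 2.2, the quantity $q_s(v)=P_s(x^2,v^2)+\sqrt{Mp(s)}\,|v|^2$ satisfies
$$0\le q_s(v)\lesssim|v|^2,\qquad|P_s(x^3,v)|\le6\sqrt{p(s)q_s(v)}.$$
Put
$$Q(v)=\int_0^1(1-s)q_s(v)\,ds=k''(x)(v^2)+\sqrt M\gamma|v|^2\ge0.$$
Integrating, and using the Cauchy–Schwarz inequality for the second estimate, we get
$$|k'(x)|\lesssim\gamma,\qquad|k'(x)v|\lesssim\sqrt{k(x)Q(v)}.\tag{3.14}$$

Since $c(x)=f(x)+k(x)>0$, we may define
$$t=r+c(x)^{1/3},\qquad\eta_0=\gamma+t^3.$$
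Then $t\to0$, $k(x)\le c(x)\le t^3$, and $\eta_0\ll t^2$. Also $\varepsilon/r^2\ll t^3$. Thus (3.12) and (3.14) give, for a constant $C$,
$$|c'(x)|\lesssim\eta_0,\qquad c''(x)(v^2)\ge Q(v)-C\eta_0|v|^2,\tag{3.15}$$
$$|c'(x)v|\lesssim t^{3/2}\big(Q(v)+\eta_0|v|^2\big)^{1/2}.\tag{3.16}$$

*Step 3: a nearby feasible point.* By Lemma 2.1 we may assume that $x$ is graded with respect to $e_1,\dots,e_d\in V$. Let $W$ be their span, and adjoin a new orthogonal unit vector $e_0$. Let $T$ be the symmetric trilinear form on $\mathbb Re_0\oplus W$ determined by
$$T\big((e_0+w)^3\big)=6c(w)\qquad(w\in W).$$
The sequence $X=e_0+x$ is graded, and $|X|\to1$. Every vector has the form $Y=\alpha X+v$ with $v\in W$, and $|Y|\asymp|\alpha|+|v|$. We have
$$T(X,X,Y)=6\alpha c(x)+2c'(x)v,$$
$$T(X,Y,Y)=6\alpha^2c(x)+4\alpha c'(x)v+c''(x)(v^2).$$

Take $\eta$ to be a sufficiently large constant multiple of $\eta_0$. By (3.15),
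$$T(X,Y,Y)\ge Q(v)-\eta|Y|^2.$$
So (i) and (ii) of Lemma 3.1 hold for $X$, and $\|Y\|^2\ge Q(v)+\eta|Y|^2$. Condition (iii) follows from (3.16) and $c(x)\le t^{3/2}\sqrt{\eta_0}$. Condition (iv) follows from $0<c(x)\le t^3$, and (v) from $|T(X,X,Y)|\lesssim\eta_0|Y|$.

Pass to a subsequence along which the set $K$ of Lemma 3.1 is defined. It is an initial segment containing the index $0$. The lemma shows that $x'=x_{K\setminus\{0\}}$ satisfies
$$c(x')=0,\qquad|x'-x|\ll t.$$
By Lemma 2.1, $x'\in\Omega$ eventually, and then $f(x')\le c(x')=0$. Hence
$$r\le2d(x,S)\le2|x'-x|\ll t.$$
Expanding $c$ at $x$ and using (3.15), we also get
$$0=c(x')\ge c(x)-O\big(\eta_0|x'-x|+|x'-x|^3\big),$$
so $c(x)\ll t^3$. These two conclusions contradict $t=r+c(x)^{1/3}$. $\square$

On a polytope, the theorem gives a global bound that also covers some nonsmooth difference functions.

**Corollary 3.1** *Let the polytope $\Omega$ be a finite union of polytopes $\Omega_l$. Suppose that $g=g_l$ on $\Omega_l$ and that $h$ is the maximum of finitely many functions $h_i$. Assume that all $g_l$ and $h_i$ are $C^4$ near $\Omega$, that $g_l^{(4)}\le0\le h_i^{(4)}$ on $\Omega$, and that $S\ne\emptyset$. Then for every $\lambda>5$ there is $\tau>0$ such that*
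$$\tau\,d(x,S)^\lambda\le[g(x)-h(x)]_+,\qquad\forall x\in\Omega.$$

*Proof* Otherwise there is a sequence in $\Omega$ with $0<f(x)\ll d(x,S)^\lambda$. We may assume that $x\to\bar x$, and that $x\in\Omega_l$ and $h(x)=h_i(x)$ for fixed $l$ and $i$. The set $S'=\{y\in\Omega_l\mid g_l(y)\le h_i(y)\}$ contains $\bar x$ and is contained in $S$. Theorem 3.1 for $g_l-h_i$ on $\Omega_l$ gives $f(x)\gtrsim d(x,S')^\lambda\ge d(x,S)^\lambda$, a contradiction. $\square$

We turn to optimality. The next lemma produces a single point at which the residual is small compared with the distance to the feasible set. In its second case, the logarithm comes from adding perturbations at about $\log(1/t)$ different scales.

**Lemma 3.2** *Let either $n=2$ and $\Psi(t)=t^5$, or $n=7$ and $\Psi=\Phi$. There are a cubic form $g$ on $\mathbb R^n$ and constants $\beta\in(0,1)$ and $C_2$ with the following property. For every $\delta\in(0,1)$ and all sufficiently small $t>0$, there are $k\in\mathcal A(C_2\delta)$ and $a\in\bar B(0,2)$ such that*
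$$g-k>0\ \text{ on }\bar B(a,\beta t),\qquad g(a)-k(a)\le C_\delta\Psi(t),$$
*where $C_\delta$ does not depend on $t$.*

*Proof* Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$.

*The case $n=2$.* Take $g=4y^3$, $a=(1,t)$, $\beta=1/4$ and $\sigma=t/\delta$. Put
$$P=\delta\Big(1+\frac\sigma{1+t}\Big)u^2(3y-tu)^2,\qquad k=\sigma H_P(\sigma,\cdot).$$
By Lemma 2.3(a), $k\in\mathcal A(C_2\delta)$ for small $t$. On $\bar B(a,\beta t)$,
$$g-k=(y-tu)^2(4y-tu)+tu(3y-tu)^2\,\frac{\sigma(1+t-u)}{(1+t)(u+\sigma)}.$$
This is positive on the ball and is at most $4t^5/\delta$ at $a$.

*The case $n=7$. Step 1: the cubic.* For a constant $G$, let
$$\begin{aligned}\pi(y)={}&5y_4^3+7y_3^2y_6-10y_3y_4y_5-5y_2y_4y_6+10y_1y_5y_6-6y_6^2\\&+G(y_2y_5^2-2y_1y_5y_6+y_6^2),\end{aligned}$$
and let $g$ be the cubic form $g(u,y)=u^3\pi(y/u)$. At $\mathbf 1=(1,\dots,1)$,
$$\pi(\mathbf 1)=1,\qquad\nabla\pi(\mathbf 1)=(10-2G,\ G-5,\ 4,\ 0,\ 0,\ 0).$$

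Consider the quadratic form $A(s)=\pi''(\mathbf 1)(s^2)-\frac12(\pi'(\mathbf 1)s)^2$. On $\{s_1=s_2=0\}$ it is the sum of $2G(s_5-s_6)^2$ and a form independent of $G$. On $\{s_1=s_2=0,\ s_5=s_6\}$ its matrix in the variables $s_3,s_4,s_5$ is
$$\begin{pmatrix}6&-10&4\\-10&30&-15\\4&-15&8\end{pmatrix},$$
with leading principal minors $6$, $80$ and $10$. We can therefore fix $G$ so large that $A$ is positive definite on $\{s_1=s_2=0\}$. We then fix $\Lambda>0$ so large that $\frac12A(s)+\Lambda(s_1^2+s_2^2)$ is positive definite on $\mathbb R^6$.

Every cubic monomial of $\pi$ contains one of the first four variables. Hence there are $\theta>1/4$ and $\beta\in(0,1)$ such that
$$\pi(\mathbf 1+s)\ge1+\pi'(\mathbf 1)s+\theta(\pi'(\mathbf 1)s)^2-\Lambda(s_1^2+s_2^2)$$
whenever $|s_1|,\dots,|s_4|\le2\beta$, with $s_5$ and $s_6$ arbitrary.

Put $y^*=(t^{i/4})_{i=1}^6$ and $\xi=\nabla\pi(y^*)$. The indices in each monomial of $\pi$ add up to $12$. So $\pi(y^*)=t^3$ and $|\xi|=O(t^{9/4})$. Substituting $w_i=t^{i/4}s_i$ gives, for $t\le1$ and $|w|\le2\beta t$,
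$$\pi(y^*+w)\ge t^3+\langle\xi,w\rangle+\theta t^{-3}\langle\xi,w\rangle^2-\Lambda t^2|w|^2.\tag{3.17}$$

Take $a=(1,y^*)$. We construct $k$ in the coordinates $(u,z)$, where $z=y-uy^*$. This linear change tends to the identity as $t\to0$, so it affects derivative bounds only by a constant factor. Put $w=z/u$. On $\bar B(a,\beta t)$ we have $|u-1|\le t$, $|w|\le2\beta t$ and $g=u^3\pi(y^*+w)$.

*Step 2: cancelling the last term of (3.17).* Let $P=(u^2-|z|^2)^2$. Apply Lemma 2.3(b) to $H_P(1,\cdot)$ with a parameter $\sigma_0$, and call the result $k_*$. For $|x|\ge4\sigma_0$ we have $k_*(x)=H_*(1,x)$, where
$$H_*(x_0,x)=H_P(x_0,x)+C\sigma_0\Gamma(\sigma_0x_0,x)$$
and $C$ is independent of $\sigma_0$.

Near $(x_0,u,z)=(0,1,0)$ the function $H_*$ is even in $z$. Its Hessian in $z$ at that point is $-4\,\mathrm{Id}+O(\sigma_0)$. Fix $\sigma_0$ so small that
$$H_*(x_0,1,z)\le H_*(x_0,1,0)-|z|^2\qquad\text{for all small }(x_0,z).\tag{3.18}$$
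The form $k_*^{(4)}(x)$ is nonnegative, vanishes for $|x|<\sigma_0$, and is $O(1/|x|)$.

Let $\Sigma$ be the set of integer powers of $2$ in $[t^{1/2},t^{1/4}]$, and let $N=|\Sigma|\asymp\log(1/t)$. Put
$$\mu=\frac{\Lambda t^2}{\delta N},\qquad x_\sigma=\Big(\frac u\sigma,\frac z{\sqrt{\mu\sigma}}\Big),\qquad k_1(u,z)=\delta\sum_{\sigma\in\Sigma}\mu^2\sigma^2k_*(x_\sigma).$$
For small $t$ we have $\mu\le\sigma$, so the map $(u,z)\mapsto x_\sigma$ has norm $(\mu\sigma)^{-1/2}$. Thus the norm of $k_1^{(4)}$ is at most a constant times
$$\delta\sum_{\sigma\in\Sigma:\ |x_\sigma|\ge\sigma_0}|x_\sigma|^{-1}.$$
Since $|x_{\sigma/2}|\ge\sqrt2\,|x_\sigma|$, this sum is dominated by a geometric series. Hence $k_1\in\mathcal A(C\delta)$ with $C$ independent of $t$ and $\delta$.

On $\bar B(a,\beta t)$, homogeneity gives
$$u^{-3}k_1=\delta\sum_{\sigma\in\Sigma}\frac{\mu^2}\sigma H_*\big(\sigma/u,\,1,\,w\sqrt{\sigma/\mu}\big).$$
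Here $\sigma/u\to0$ and $|w|^2\sigma/\mu=O(Nt^{1/4})\to0$ uniformly. By (3.18),
$$u^{-3}k_1\le\kappa(u)-\Lambda t^2|w|^2,\qquad\kappa(u):=\delta\sum_{\sigma\in\Sigma}\frac{\mu^2}\sigma H_*(\sigma/u,1,0),\tag{3.19}$$
with equality when $w=0$.

For fixed $\delta$ we have $\kappa(1)=O(\mu^2t^{-1/2})=o(t^3)$. Near $u=1$ we also have $\kappa'(u)=O(N\mu^2)=O(t^4/N)$. Choose a constant $A_\delta>0$ such that $\varepsilon:=A_\delta t^5/N$ satisfies
$$|\kappa(u)-\kappa(1)|\le\varepsilon/2\qquad(|u-1|\le t).\tag{3.20}$$

*Step 3: cancelling the value and the gradient.* Put $E=t^3-\kappa(1)-\varepsilon$, so that $E/t^3\to1$. Let $\sigma_1=t^{5/4}$ and
$$P_1=\frac{1+\sigma_1}{E\sigma_1}\,u^2\Big(Eu+\frac12\langle\xi,z\rangle\Big)^2,\qquad k_2=\sigma_1H_{P_1}(\sigma_1,\cdot).$$
Since $|\xi|=O(t^{9/4})$, we have $|P_1|=O(t^{1/4})$. So $k_2\in\mathcal A(\delta)$ for small $t$. On $\bar B(a,\beta t)$,
$$\begin{aligned}u^{-3}k_2&=\frac{(1+\sigma_1)u}{u+\sigma_1}\cdot\frac{(E+\frac12\langle\xi,w\rangle)^2}E\\&=E+\langle\xi,w\rangle+\frac{\langle\xi,w\rangle^2}{4E}+O(t^{21/4}),\end{aligned}\tag{3.21}$$
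because the first factor is $1+O(t^{9/4})$ and the second is $O(t^3)$.

Let $k=k_1+k_2$. For small $t$ we have $1/(4E)\le\theta t^{-3}$. Hence (3.17) and (3.19)–(3.21) give
$$u^{-3}(g-k)\ge t^3-E-\kappa(u)-O(t^{21/4})\ge\varepsilon/2-O(t^{21/4})>0$$
on $\bar B(a,\beta t)$. At the centre, $g(a)-k(a)=t^3-\kappa(1)-E=\varepsilon\le C_\delta\Phi(t)$. $\square$

**Theorem 3.2** *Let $\varphi$ be a gauge. Suppose that either*

(i) *$n\ge2$ and $\limsup_{r\to0^+}\varphi(r)/r^5=\infty$, or*

(ii) *$n\ge7$ and $\limsup_{r\to0^+}\varphi(r)/\Phi(r)=\infty$.*

*Then there are a cubic form $g$ and a function $h\in C^4(\mathbb R^n)$, with $h(0)=0$ and $h^{(4)}\ge0$ everywhere, such that for $\Omega=\mathbb R^n$ the function $f=g-h$ has no local error bound with gauge $\varphi$ at $0$.*

*Proof* By adding dummy variables, we may assume that $n=2$ in (i) and $n=7$ in (ii). Take $g$, $\beta$ and $\Psi$ from Lemma 3.2. We construct functions $h_j\in\mathcal A(2^{-j})$, each vanishing near $0$, balls $B_j=\bar B(a_j,r_j)\subset B(0,1/j)$, and numbers $m_j>0$. They will be chosen so that $f_j=g-h_1-\dots-h_j$ satisfies
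$$f_j>m_i\ \text{ on }B_i\quad(i\le j),\qquad f_j(a_j)<\varphi(r_j)/j.\tag{3.22}$$

Suppose that the first $j-1$ steps are complete. Choose $0<\varrho<1/(3j)$ such that $h_1,\dots,h_{j-1}$ vanish on $B(0,3\varrho)$. Every function in $\mathcal A(\delta')$ lies between $0$ and $\delta'|x|^4/24$. So there is $\delta'\in(0,2^{-j}]$ such that subtracting any such function from $f_{j-1}$ preserves the strict inequalities on $B_1,\dots,B_{j-1}$.

Fix $\delta\in(0,1)$ with $C_1C_2\delta/\varrho\le\delta'$. For small $t$, take $k$ and $a$ from Lemma 3.2, and put
$$\tilde k(x)=\varrho^3k(x/\varrho),\qquad a_j=\varrho a,\qquad r_j=\varrho\beta t.$$
Then $\tilde k\in\mathcal A(C_2\delta/\varrho)$ and $B_j\subset B(0,3\varrho)$. Since $g$ is homogeneous, $g-\tilde k>0$ on $B_j$, and
$$g(a_j)-\tilde k(a_j)\le\varrho^3C_\delta\Psi(t)\le C'\Psi(r_j),$$
with $C'$ independent of $t$. By the hypothesis on $\varphi$, we can choose $t$ so that $C'\Psi(r_j)<\varphi(r_j)/j$.

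Now let $h_j=\tilde k^\sigma$, as in Lemma 2.3(b). Then $h_j\in\mathcal A(\delta')$. For small $\sigma$ we still have $g-h_j>0$ on $B_j$ and $g(a_j)-h_j(a_j)<\varphi(r_j)/j$. Since $f_j=g-h_j$ on $B_j$, (3.22) holds with a suitable $m_j>0$.

The series $h=\sum_jh_j$ converges in $C^4$ on bounded sets, with $h(0)=0$ and $h^{(4)}\ge0$. We have $f\ge m_j>0$ on $B_j$, so $d(a_j,S)\ge r_j$. Therefore
$$0<f(a_j)\le f_j(a_j)<\frac1j\,\varphi\big(d(a_j,S)\big).$$
Since $a_j\to0$, (1.1) fails for every choice of its constants. $\square$

**Corollary 3.2** *Let $n\ge7$. For a gauge $\varphi$, the following are equivalent:*

(i) *For every convex polyhedron $\Omega\subset\mathbb R^n$, every $f\in C^4(\mathbb R^n)$ with $f^{(4)}\le0$ on $\Omega$ has a local error bound with gauge $\varphi$ at each point of $S$;*

(ii) *$\varphi(r)=O\big(r^5/\log(1/r)\big)$ as $r\to0^+$.*

*Proof* Theorem 3.1 shows that (ii) implies (i). Theorem 3.2 gives the converse. $\square$

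The first of our two examples shows that Theorem 3.1 applies where first-order arguments do not.

*Example 3.1* Let $\Omega=\mathbb R^3$, let $\psi(x)=e^{-1/x^2}\sin(1/x)$ with $\psi(0)=0$, and put
$$g(x,y,z)=z(y-x^2)+y^2,\qquad h(x,y,z)=x^4-\psi(x).$$
Near the origin, $f^{(4)}(v^4)=(\psi^{(4)}(x)-24)v_1^4\le0$, so Theorem 3.1 applies. On the other hand,
$$f=(y-x^2)(z+y+x^2)+\psi(x).$$
Whenever $\psi$ has a positive local maximum at $x$, the point $(x,x^2,-2x^2)$ is a critical point of $f$ outside $S$. These points accumulate at the origin. Hence the Łojasiewicz gradient inequality and the descent condition of [10, Theorem 3.1] both fail there, for every exponent.

The second example shows that four is the last even order for which such a theorem holds.

*Example 3.2* Let $m=2j\ge6$ and $\Omega=\mathbb R^2$, and write $w=y-x^2$. The binomial formula gives
$$x^m=(y-w)^j=y^j-jy^{j-1}w+w^2R(x,y),$$
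where $R$ is a polynomial with $R(0,0)=0$. Define the $C^\infty$ function
$$f=w^2(1-R)+e^{-1/x^2}=\big(w^2+y^j-jy^{j-1}w\big)-\big(x^m-e^{-1/x^2}\big),$$
where the exponential is extended by zero at $x=0$. The first bracket on the right is a polynomial of degree less than $m$. So $f^{(m)}(v^m)=(-m!+o(1))v_1^m\le0$ near the origin, and (1.2) holds.

The first expression for $f$ shows that the origin is an isolated point of $S$ and that $f(x,x^2)=e^{-1/x^2}$. Thus $f$ has no local error bound of any finite order at the origin.

## 4 Conclusion

For $C^4$ functions on a polyhedron, a nonpositive fourth derivative by itself implies a local error bound with gauge $r^5/\log(1/r)$. This gauge is optimal for the class when $n\ge7$, and its exponent is optimal when $n\ge2$. We have not determined whether the logarithm is needed for $2\le n\le6$. Optimality is not claimed for smaller classes, such as $C^\infty$ functions or polynomials. The proof uses compactness and gives no estimate of the constant $\tau$.
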